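# Can Filtering Break the Root-$n$ Barrier? Minimax Rates for Jointly Filtered Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference, including its filtered and recalibrated variants, improves the constant in front of the $n^{-1/2}$ rate given by $n$ labels. We show that, under a conditional mean model, heterogeneous prediction quality can improve the rate itself. The gain comes from applying one learned filter to the labels and the predictions together. Suppose the predictions are exact on an unknown region of constant probability, taken from a class of VC dimension $d$, and arbitrary elsewhere. Then $n$ labels and $N$ predictions are worth $\min\{n+N,\,n^2/d\}$ labels. This order is minimax optimal for every VC class with $4\le d\le n$, with no logarithmic gap. More generally, we find the minimax rate for an arbitrary profile of prediction errors. Under a margin condition with exponent $\tau$, the gain is polynomial for $\tau<1$, logarithmic for $\tau=1$, and bounded for $\tau>1$. One procedure attains all of these rates. Its confidence sets are valid in finite samples whatever the quality of the predictions.

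## 1 Introduction

Language models can annotate a large corpus at a small fraction of the cost of human labeling. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) uses $n$ human labels to remove the bias from $N$ such annotations, and PPI++ (Angelopoulos et al., 2023b) tunes the weight that the annotations receive.

Xu and Sun (2026) observed that a prediction model is often reliable on one part of the covariate space and misleading on another. Their filtered PPI (FPPI) keeps the prediction-based correction only on a learned region, which lowers the asymptotic variance of PPI++. Recalibration (Ji et al., 2025) attains the smallest asymptotic variance available to any such correction. All of these methods converge at rate $n^{-1/2}$ once the predictions are uninformative on a fixed fraction of the population, however large $N$ is. This leads to the question studied here:

> *If predictions are accurate only on an unknown part of the population, how many labels can they replace?*

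### 1.1 Motivating Example

Write $Y$ for the label, $F$ for the prediction, and $X$ for a recorded covariate. Unlabeled observations carry a tilde.

**Example 1 (Filtering the predictions alone).** Let $X$ be uniform on $\{1,2\}$, and let $Y\sim\mathrm{Bernoulli}(\theta^\star)$ be independent of $X$. In one category $\mathcal S$ the annotator is exact, so $F=Y$. In the other, $F$ is an independent coin flip. For any function $h$,
$$
\operatorname{Var}\Big(\frac1n\sum_{i=1}^n y_i+\frac1N\sum_{j=1}^N h(\tilde x_j,\tilde f_j)-\frac1n\sum_{i=1}^n h(x_i,f_i)\Big)\ \ge\ \frac{\theta^\star(1-\theta^\star)}{2n}.
$$
This covers PPI, PPI++, FPPI with any region, and recalibrated PPI, each with oracle tuning.

The remaining variance comes from the labels in the unreliable category, which no correction can denoise. These labels are not needed, because the reliable category already identifies $\theta^\star$.

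**Example 2 (Filtering labels and predictions jointly).** In the same setting, let
$$
\widehat\theta=\frac{\text{average of }F\mathbf 1_{\mathcal S}\text{ over all data}\ +\ \text{average of }(Y-F)\mathbf 1_{\mathcal S}\text{ over labeled data}}{\text{average of }\mathbf 1_{\mathcal S}\text{ over all data}}.
$$
Then $\widehat\theta-\theta^\star=O_p\big((n+N)^{-1/2}\big)$.

Example 2 is too optimistic. The region has to be learned, and $n$ labels cannot distinguish an exact annotator from one that errs with probability $1/n$. The rest of the paper determines what these two difficulties cost.

### 1.2 Contributions and Related Work

- **Finite-sample validity.** We define a jointly filtered estimator for generalized linear models (GLMs), with an explicit confidence ball. Coverage needs no assumption on the accuracy of the predictions (Theorem 1).
- **Filter estimation without logarithms.** For every class of regions with VC dimension $d$, the learned filter performs as well as the best filter built from the class, up to a constant factor and a term $d/n^2$ in the variance of the score (Theorems 2 and 3).
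- **Minimax rates.** We give a formula for the effective sample size under any error profile, with matching lower bounds. It also identifies the value of $N$ beyond which more predictions stop improving the rate (Theorem 4 and Corollaries 1 and 2).
- **Optimality at each distribution.** For binary annotations whose error rates are ordered by a known score, the ball is within a constant factor of the smallest valid confidence set at the distribution at hand (Theorem 5).

**Related work.** The idea of filtering predictions, and of analyzing a filter through a margin condition, comes from Xu and Sun (2026). Efficiency of PPI at the root-$n$ scale is studied by Ji et al. (2025) and Lee and Kim (2026), and the finite-sample cost of tuning by Mani et al. (2025). Su et al. (2026) use calibrated pseudo-labels to improve on supervised rates for a whole regression function.

The closest earlier work is the efficiency theory for conditional mean models with missing outcomes (Robins and Rotnitzky, 1995; Chen and Breslow, 2004). The efficient estimator there weights observations by an inverse conditional variance, and our oracle filter is a truncated version of that weight. That theory keeps the labeled fraction bounded away from zero, so its rates are root-$n$. When the fraction vanishes, the cost of learning the weight can determine the rate.

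Fast rates under unknown noise levels are known for Gaussian heteroscedastic models (Baby et al., 2023; Compton and Valiant, 2024; see also Compton and Schramm, 2026). In those models a residual reveals the scale of the noise. Here the noise may consist of rare errors that never appear in the labeled sample, and it follows no parametric form.

Three ideas in the proofs are borrowed. Intersecting successive fits to reduce a logarithmic factor is due to Simon (2015), and Hanneke (2016) removed that factor in PAC learning. Determinant exchange arguments come from optimal design (Fedorov, 1972; Madan et al., 2019). Offset symmetrization follows Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).

**Notations.** We write $P(h)$ for the mean of $h$ under $P$, holding fixed any dependence of $h$ on the data. The symbols $\Pr$ and $\mathbb E$ average over the data as well. The identity matrix is $\mathbf I$, and $\preceq$ is the positive semidefinite order. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a\asymp b$ for equality up to constant factors. The constants $C$ and $c$ may change from line to line, and $C_p$ depends only on $p$.

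## 2 Preliminaries

Let $Z=(X,F,Y)\sim P$ with $X\in\mathcal X$ and $F,Y\in[0,1]$. We observe $n\ge5$ independent copies of $Z$ and $N\ge0$ further independent copies of $(X,F)$. As in Ji et al. (2025), the prediction $F$ may use raw content, such as text or images, that is not part of $X$. Its local error is
$$
\eta(x)=\mathbb E\big[(Y-F)^2\mid X=x\big].
$$
For binary $Y$ and $F$, this is the probability of an annotation error.

Fix regressors $\phi:\mathcal X\to\mathbb R^p$ with $\|\phi\|_2\le1$ and a convex compact set $\Theta\subset\mathbb R^p$. For a twice continuously differentiable log-partition function $A$, put
$$
\ell_\theta(x,y)=A(\phi(x)^\top\theta)-y\,\phi(x)^\top\theta,\qquad \mu_\theta(x)=A'(\phi(x)^\top\theta).
$$
For a function $w\ge0$ on $\mathcal X$, let $M(w)=P(w\phi\phi^\top)$, and let $\Lambda(w)$ be its smallest eigenvalue.

**Assumption 1.** For all $x\in\mathcal X$ and $\theta\in\Theta$, we have $\mu_\theta(x)\in[0,1]$ and $0<\underline a\le A''(\phi(x)^\top\theta)\le\bar a$. Moreover, $\Lambda(1)\ge\kappa>0$.

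**Assumption 2.** $\mathbb E(Y\mid X)=\mu_{\theta^\star}(X)$ for some $\theta^\star\in\Theta$.

Logistic regression and the Bradley–Terry model are the main examples. The *mean model* of Example 1 has $\phi\equiv1$, $A(u)=u^2/2$, $\Theta=[0,1]$ and $\kappa=1$.

Assumption 2 is stronger than the working-model convention of Xu and Sun (2026). Some restriction of this kind is necessary. Without one, the efficiency bound for $\mathbb E(Y)$ contains the term $\mathbb E\operatorname{Var}(Y\mid X,F)/n$ (Ji et al., 2025).

Let $\mathcal C$ be a class of candidate regions that contains $\emptyset$ and $\mathcal X$ and has VC dimension $d\le n$. We assume the usual measurability conditions for suprema and maximizers over $\mathcal C$. A *graded filter* is a member of
$$
\mathcal W=\Big\{\max_{k\ge0}2^{-k}\mathbf 1_{\mathcal S_k}:\ \mathcal S_0,\mathcal S_1,\ldots\in\mathcal C\Big\}.
$$
This family includes the indicator of every region in $\mathcal C$. Throughout, we use
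$$
r=\frac n{n+N},\qquad \epsilon=\frac dn,\qquad g(Z)=\frac{(Y-F)^2+r}2\in[0,1].
$$

## 3 Jointly Filtered Prediction-Powered Inference

Reserve $\lfloor n/2\rfloor$ labeled observations for learning the filter. Let $\mathbb P_L$ be the average over the other $n_2=\lceil n/2\rceil$ labeled observations. Let $\mathbb P_U$ be the average over these $n_2$ observations together with the $N$ unlabeled ones. For a filter $w$, the estimator $\widehat\theta$ minimizes over $\Theta$ the convex function
$$
\mathcal L(\theta)=\mathbb P_L\big[w\,\ell_\theta(X,Y)\big]+\mathbb P_U\big[w\,\ell_\theta(X,F)\big]-\mathbb P_L\big[w\,\ell_\theta(X,F)\big].\tag{1}
$$
The essential difference from FPPI is that $w$ also multiplies the first term. Two questions arise.

**Q1:** How well can the filter be learned from the labels?

**Q2:** Can any other procedure, filtered or not, converge faster?

### 3.1 Finite-Sample Validity

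For $0\le w\le3$ and $\alpha\in(0,1)$, let $\widehat\Lambda$ be the smallest eigenvalue of $\mathbb P_U(w\phi\phi^\top)$, and set
$$
\widehat V=2\,\mathbb P_L(gw^2)+\frac{18\log(2/\alpha)}{n_2},\qquad
\widehat\rho=\operatorname{diam}(\Theta)\wedge\frac{2}{\underline a\,\widehat\Lambda}\sqrt{\frac{\widehat V}{\alpha n_2}}.\tag{2}
$$

**Theorem 1 (Coverage).** *Let Assumption 1 hold. Let $w$ be independent of the data used in (1), with $0\le w\le3$ and $\Lambda(w)>0$, and let $\theta_w$ minimize $P\{w\,\ell_\theta(X,Y)\}$ over $\Theta$. Then*
$$
\Pr\big(\|\widehat\theta-\theta_w\|_2\le\widehat\rho\big)\ge1-\alpha .
$$
*Under Assumption 2, $\theta_w=\theta^\star$.*

Assumption 2 is used only to identify the target. If it fails, the ball covers the GLM parameter of the filtered population, much as trimming changes the target in causal inference (Crump et al., 2009).

**Remark 1.** Consider an experiment whose treatment $T\in\{0,1\}$ is assigned by a fair coin. Replace $Y$ by $\{1+(2T-1)Y\}/2$, and transform $F$ in the same way. The hypothesis of no effect at any $x$ becomes the mean model with $\theta^\star=1/2$. Theorem 1 therefore gives a valid test of this hypothesis without an outcome model.

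### 3.2 Filter Estimation

By (2), a good filter has a small cost $P(gw^2)$ and large information $M(w)$. A single uniform deviation bound over $\mathcal C$ controls the cost only to within $\epsilon\log(1/\epsilon)$. The same logarithm is unavoidable for $\varepsilon$-nets (Komlós et al., 1992). Algorithm 1 removes it by filtering in rounds.

---

**Algorithm 1: Iterated filtering**

1. Set $J=\lfloor\frac19\log_2(n/d)\rfloor+1$ and $W_{J+1}\equiv1$. From the reserved labels, form disjoint batches of sizes $m_j=\lfloor2^{-j-1}n\rfloor$ for $j=1,\ldots,J$. Let $\mathbb P_j$ be the average over batch $j$, and let $M_j(w)=\mathbb P_j(w\phi\phi^\top)$.

2. For $j=J,J-1,\ldots,1$, form the candidate set
$$
\mathcal F_j=\big\{v=w\wedge W_{j+1}:\ w\in\mathcal W,\ \ \mathbb P_j(gv^2)\le2^j\epsilon\big\}.
$$
Choose $L_j=p(4^j+1)$ members of $\mathcal F_j$, with repetition allowed, whose pointwise maximum $W_j$ maximizes $\det\{M_j(W_j)+\epsilon\mathbf I\}$.

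3. Return $\ \widehat w=\sqrt\epsilon+W_1+\sum_{j=1}^J4^{-j}W_j$.

---

The maximum in Step 2 is attained, because $\mathcal F_j$ contains $0$ and its restriction to a finite batch is compact. Clearly $\sqrt\epsilon\le\widehat w\le3$.

Each round searches only below the previous envelope $W_{j+1}$. Few errors occur there, so the logarithmic factor shrinks from round to round. The determinant step ensures that the part of a good filter left above the new envelope carries little information compared with the envelope. The terms $4^{-j}W_j$ restore that information.

**Theorem 2 (Filter estimation).** *Under Assumption 1, the following statements hold.*

*(i) $\mathbb E\,P(g\widehat w^2)\le C_p\,\epsilon$.*

*(ii) Let $\beta\in(0,1)$, and let $w\in\mathcal W$ be fixed with $P(gw^2)\le\beta\epsilon$. With probability at least $1-2\beta$,*
$$
M(w)\preceq\Big(4+\frac{C_p}{\kappa\beta}\Big)M(\widehat w).
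$$

Theorem 2 does not claim that any region is recovered. It says that $\widehat w$ is as informative as a given low-cost filter, in all directions at once, while its own cost is of the same order. From now on, $\widehat\theta$ and $\widehat\rho$ are computed with $w=\widehat w$.

**Theorem 3 (Oracle inequality).** *Under Assumption 1, with probability at least $1-\beta$,*
$$
\widehat\rho^{\,2}\le C\,\mathcal R(P),\qquad 
\mathcal R(P)=\inf_{w\in\mathcal W}\frac1{\Lambda(w)^2}\left\{\frac{P(w^2\eta)}n+\frac{P(w^2)}{n+N}+\frac d{n^2}\right\}.
$$
*The constant $C$ depends only on $\alpha,\beta,p,\kappa,\underline a$ and $\operatorname{diam}(\Theta)$.*

The three terms are the costs of debiasing the retained predictions, of sampling, and of finding the filter. Taking $w\equiv1$ gives $\mathcal R(P)\le3/(\kappa^2n)$, so the classical rate is never lost. This answers Q1.

### 3.3 Minimax Rates

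**Definition 1 (Error profile).** A profile is a sequence $\pi$ with $1=\pi_0\ge\pi_1\ge\cdots\ge0$. The class $\mathcal P(\pi)$ consists of the distributions that satisfy Assumptions 1 and 2 and have, for each $j$, a region $\mathcal S_j\in\mathcal C$ with
$$
P(\mathcal S_j)\ge\pi_j,\qquad \eta\le2^{-j}\ \text{a.s. on }\mathcal S_j,\qquad M(\mathbf 1_{\mathcal S_j})\succeq\kappa P(\mathcal S_j)\mathbf I .
$$

The last condition says that the regressors are not collinear on the reliable regions. It holds automatically in the mean model. Define
$$
\mathcal I_k=\sum_{j=0}^k2^j\pi_j,\qquad 
k^\star=\max\big\{k\ge0:\ 2^{-k}\ge r,\ \ 4^{-k}\mathcal I_k\ge\epsilon\big\},\qquad 
n_{\rm eff}=n\,\mathcal I_{k^\star}.\tag{3}
$$
Thus a label in a region with error $2^{-j}$ counts as about $2^j$ labels. This continues until either the predictions run out or the next region can no longer be learned.

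A lower bound for general profiles requires $\mathcal C$ to be rich enough to express them.

**Definition 2 (Ladder).** The class $\mathcal C$ has a ladder if there is a set $B$ of at least $d/2$ points with the following property. For every $k$, there are further distinct points $z_0,\ldots,z_k$ such that the traces of $\mathcal C$ on $B\cup\{z_0,\ldots,z_k\}$ include all subsets of $B$ and all sets $B\cup\{z_j,\ldots,z_k\}$.

**Example 3.** Halfspaces in $\mathbb R^q$, axis-parallel boxes in $\mathbb R^q$, and unions of $q$ intervals all have ladders.

**Theorem 4 (Minimax rate).**

*(i) For every profile $\pi$ and every $P\in\mathcal P(\pi)$, with probability at least $1-\alpha-\beta$,*
$$
\|\widehat\theta-\theta^\star\|_2\le\widehat\rho\le C\,n_{\rm eff}^{-1/2},
$$
*where $C$ depends on the same quantities as in Theorem 3.*

*(ii) Consider the mean model with $d\ge4$ and $\pi_1\le1/4$. Suppose either that $\mathcal C$ has a ladder, or that $\pi_j\in\{0,\pi_1\}$ for all $j\ge1$. There is a universal $c>0$ such that every estimator $\widetilde\theta$ satisfies*
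$$
\sup_{P\in\mathcal P(\pi)}\Pr\big(|\widetilde\theta-\theta^\star|\ge c\,n_{\rm eff}^{-1/2}\big)\ge0.4 .
$$

The procedure in (i) does not know the profile. The bound in (ii) holds even when the profile and the law of $X$ are known. Some restriction on $\pi_1$ is needed, since predictions known to be exact everywhere require no labels.

The first corollary concerns a single reliable region. Its lower bound holds for every class with $d\ge4$.

**Corollary 1 (One reliable region).** *Let $\pi_j=\pi_1$ for $1\le j\le j_0$ and $\pi_j=0$ afterwards, where $1\le j_0\le\infty$ and $0<\pi_1\le1/4$. With $\eta_0=2^{-j_0}$,*
$$
n_{\rm eff}\asymp n\vee\min\Big\{\pi_1(n+N),\ \frac{\pi_1n}{\eta_0},\ \frac{\pi_1^2n^2}{d}\Big\},
$$
*with universal constants.*

For exact predictions on a quarter of the population, $n_{\rm eff}\asymp\min\{n+N,n^2/d\}$. With enough predictions, accuracy $\delta\le d^{-1/2}$ therefore requires order $\sqrt d/\delta$ labels. The estimators in Example 1 require order $1/\delta^2$.

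The second corollary concerns a margin condition, under which the regions with error at most $t$ have probability at least of order $t^\tau$.

**Corollary 2 (Margin condition).** *Fix $\tau\ge0$ and $c_1\in(0,1/4]$, and let $\pi_j=c_12^{-j\tau}$ for $j\ge1$. With $K=\min\{1+N/n,\ (n/d)^{1/(1+\tau)}\}$,*
$$
n_{\rm eff}\asymp
\begin{cases}
nK^{1-\tau}, & \tau<1,\\
n(1+\log K), & \tau=1,\\
n, & \tau>1,
\end{cases}
$$
*with constants depending on $\tau$ and $c_1$.*

For $\tau<1$, additional predictions improve the rate until $N\asymp n(n/d)^{1/(1+\tau)}$, and no further. The predictions need not be exact anywhere. For instance, if $X$ is uniform on an interval and $\eta$ vanishes quadratically at one unknown point, then $\tau=1/2$. In the mean model, interval filters then give error of order $n^{-2/3}$ once $N\ge n^{5/3}$.

### 3.4 Optimality at Each Distribution

Theorem 4 answers Q2 in the worst case. For confidence sets, a lower bound also holds distribution by distribution. Let $n^\circ(P)$ be the value of $n_{\rm eff}$ in (3) computed with $d=1$ and $\pi_j=P(\eta\le2^{-j})$.

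**Theorem 5.** *Let $P$ satisfy Assumptions 1 and 2, with $Y$ and $F$ binary and $\eta\le1/2$. Suppose that, for some $\gamma\in(0,1/2]$, every $\theta$ within distance $\gamma$ of $\theta^\star$ lies in $\Theta$ and has $\gamma\le\mu_\theta\le1-\gamma$. Let $\widehat{\mathcal K}$ be any confidence set with coverage at least $1-\alpha$ under all distributions satisfying Assumptions 1 and 2. Then, under $P$,*
$$
\Pr\big(\operatorname{diam}\widehat{\mathcal K}\ge c\,n^\circ(P)^{-1/2}\big)\ge1-3\alpha,
$$
*where $c>0$ depends only on $\alpha$, $\gamma$ and $\bar a$. Moreover, $n^\circ(P)\le4n^2$.*

Suppose $\eta$ is an unknown nondecreasing function of a known score, and its sublevel sets satisfy the matrix condition in Definition 1. The threshold regions of the score form a class with $d=1$. Theorem 4(i) then applies with $n_{\rm eff}=n^\circ(P)$, and the two bounds match at $P$ itself.

**Remark 2.** The results concern rates for fixed $p$, and the radius (2) is conservative. Step 2 of Algorithm 1 is a combinatorial search, and we make no claim that it can be carried out efficiently for a general class.

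---

# Supplementary Materials

We use the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\chi^2\}$, and it is subadditive over independent blocks. If two laws share the distribution of the covariates, their $H^2$ is the mean of the $H^2$ between the conditional laws.

Since $2^{k+1}\pi_{k+1}\le2\mathcal I_k$, every profile satisfies
$$
\mathcal I_k\le\mathcal I_{k+1}\le3\mathcal I_k.\tag{4}
$$
At $k=k^\star$, maximality implies that at least one of the following holds:
$$
\textbf{Case A: }\ 4^{-k-1}\mathcal I_{k+1}<\epsilon,\qquad\qquad \textbf{Case B: }\ n+N<2^{k+1}n .
$$
In Case B we have $(n+N)\pi_{k+1}\le2n\mathcal I_k$.

## A.1 Proof of Examples

**Proof of Example 1.** The two samples are independent, so the variance is at least
$$
\frac{\operatorname{Var}\{Y-h(X,F)\}}n\ge\frac{\mathbb E\operatorname{Var}(Y\mid X,F)}n=\frac{\theta^\star(1-\theta^\star)}{2n}.\qquad\blacksquare
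$$

**Proof of Example 2.** The correction term vanishes. Given the covariates, $\widehat\theta$ is an average of independent $\mathrm{Bernoulli}(\theta^\star)$ variables. Their number is $\mathrm{Binomial}(n+N,1/2)$. $\blacksquare$

**Proof of Example 3.** The VC dimensions are $q+1$, $2q$ and $2q$.

For the first two classes, let $B$ be the standard basis $e_1,\ldots,e_q$, and let $z_j=(k+2-j)e_1$. The subsets of $B$ are cut out by $\{\sum_ia_ix_i\le1\}$, or by $\prod_i[0,1/a_i]$, with $a_i\in\{1,2\}$. The set $B\cup\{z_j,\ldots,z_k\}$ is cut out by $\{\sum_ix_i\le k+2-j\}$, or by $[0,k+2-j]^q$.

For intervals, take $B=\{1,\ldots,q\}$ and $z_j=q+1+k-j$. $\blacksquare$

## A.2 Proof of Theorems

**Proof of Theorem 1.** Condition on $w$, and write $R(\theta)=P\{w\,\ell_\theta(X,Y)\}$. This function is strictly convex on $\Theta$. Under Assumption 2, $\nabla R(\theta^\star)=0$, so $\theta_w=\theta^\star$.

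The Hessian of $\mathcal L$ is $\mathbb P_U(wA''\phi\phi^\top)\succeq\underline a\widehat\Lambda\mathbf I$. The first-order conditions for $\widehat\theta$ and $\theta_w$ on the convex set $\Theta$ give
$$
\underline a\widehat\Lambda\|\widehat\theta-\theta_w\|_2^2
\le\langle\nabla\mathcal L(\widehat\theta)-\nabla\mathcal L(\theta_w),\widehat\theta-\theta_w\rangle
\le\langle\nabla R(\theta_w)-\nabla\mathcal L(\theta_w),\widehat\theta-\theta_w\rangle .
$$
Hence $\underline a\widehat\Lambda\|\widehat\theta-\theta_w\|_2\le\|G\|_2$, where $G=\nabla\mathcal L(\theta_w)-\nabla R(\theta_w)$.

Attach to the unlabeled observations their unobserved labels. Then
$$
G=(\mathbb P_L-\mathbb P_U)\big[w\phi(F-Y)\big]+(\mathbb P_U-P)\big[w\phi(\mu_{\theta_w}-Y)\big].
$$
The first term has mean zero given the unordered pooled sample, so the two terms are orthogonal. Since $n_2/(n_2+N)\le r$,
$$
\mathbb E\|G\|_2^2\le\frac{P(w^2\eta)}{n_2}+\frac{P(w^2)}{n_2+N}\le\frac{2P(gw^2)}{n_2}.\tag{5}
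$$
By Markov's inequality, $\|G\|_2^2\le4P(gw^2)/(\alpha n_2)$ with probability at least $1-\alpha/2$.

Next, $h=gw^2/9$ takes values in $[0,1]$, where $e^{-u}\le1-u/2$. Therefore
$$
\mathbb E\exp\{n_2P(h)/2-n_2\mathbb P_L(h)\}\le1 .
$$
It follows that $P(gw^2)\le\widehat V$ with probability at least $1-\alpha/2$. The two events together give the result. $\blacksquare$

**Proof of Theorem 2.** The choice of $J$ gives $\epsilon^{-1/9}<2^J\le2\epsilon^{-1/9}$. Since $n\ge5$, we have $2^{J+1}\le n$, and hence $m_j\ge2^{-j-2}n$.

All members of $\mathcal W$, and all the $W_j$, take values in $\{0\}\cup\{2^{-k}:k\ge0\}$. Any such function $u$ satisfies
$$
u=\sum_{k\ge0}2^{-k-1}\mathbf 1\{u\ge2^{-k}\},\qquad u^2=\sum_{k\ge0}3\cdot4^{-k-1}\mathbf 1\{u\ge2^{-k}\}.\tag{6}
$$
For $w\in\mathcal W$, the set $\{w\ge2^{-k}\}$ is a union of $k+1$ members of $\mathcal C$. Note also that $W_j\le W_{j+1}$, and that $W_{j+1}$ is independent of batch $j$.

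**Step 1: Cost of the envelopes.** Put
$$
a_j=\frac{\mathbb E\,P(gW_j^2)}\epsilon,\qquad \zeta_j=\sup_{w\in\mathcal W}(P-2\mathbb P_j)\big[g\,(w\wedge W_{j+1})^2\big].
$$
Condition on $W_{j+1}$ and expand the square by (6). At level $k$, apply Lemma A1 with $K=k+1$ and the single function $h=g\mathbf 1\{W_{j+1}\ge2^{-k}\}$. This function has $P(h)\le4^kP(gW_{j+1}^2)$. Averaging over $W_{j+1}$ with Jensen's inequality gives
$$
\mathbb E\zeta_j\le\sum_{k\ge0}3\cdot4^{-k-1}\,\frac{5(k+1)d}{m_j}\log(3+3\cdot4^ka_{j+1})\le C2^j\epsilon\log(3+a_{j+1}).
$$
Every $v\in\mathcal F_j$ has $P(gv^2)\le2^{j+1}\epsilon+\zeta_j$, and $W_j^2$ is at most a sum of $L_j$ such squares. Thus
$$
a_j\le C_p8^jb_{j+1},\qquad\text{where } b_j=\log(3+a_j)\ge1 .
$$
Since $\log b\le b/2$, this implies $b_j\le C'j+b_{j+1}/2$ with $C'$ depending only on $p$.

We also have $a_{J+1}\le1/\epsilon<2^{9J}$. After enlarging $C'$, this gives $b_{J+1}\le2C'(J+2)$. Downward induction now yields $b_j\le2C'(j+1)$, and so $a_j\le C_p\,j\,8^j$ for $j\le J$. By Minkowski's inequality,
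$$
\big\{\mathbb E\,P(g\widehat w^2)\big\}^{1/2}\le\sqrt\epsilon\Big(1+\sqrt{a_1}+\sum_{j=1}^J4^{-j}\sqrt{a_j}\Big)\le C_p\sqrt\epsilon\sum_{j\ge1}\sqrt j\,2^{-j/2}.
$$
The last series converges, which proves (i).

**Step 2: Information lost in each round.** Fix $w$ as in (ii). Define
$$
u_j=w\wedge W_{j+1},\qquad D_j=(u_j-W_j)_+=w\wedge W_{j+1}-w\wedge W_j .
$$
The $D_j$ telescope, so
$$
w\le W_1+\sum_{j=1}^JD_j.\tag{7}
$$
By Markov's inequality, the event $\mathcal E=\{\mathbb P_j(gw^2)\le2^j\epsilon\text{ for all }j\}$ has probability at least $1-\sum_j\beta2^{-j}\ge1-\beta$. On $\mathcal E$ we have $u_j\in\mathcal F_j$, so Lemma A2 gives
$$
M_j(D_j)\preceq4^{-j}\{M_j(W_j)+\epsilon\mathbf I\}.\tag{8}
$$

**Step 3: Passing to the population.** Write $W_j=W'\wedge W_{j+1}$, where $W'$ is a maximum of $L_j$ members of $\mathcal W$. By (6),
$$
D_j=\sum_{k}2^{-k-1}\mathbf 1\{u_j\ge2^{-k}\}\mathbf 1\{W'<2^{-k}\},\qquad
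W_j=\sum_{k}2^{-k-1}\mathbf 1\{W_{j+1}\ge2^{-k}\}\mathbf 1\{W'\ge2^{-k}\}.
$$
In each term the first indicator is independent of batch $j$. The second indicates a union of $(k+1)L_j$ members of $\mathcal C$, or the complement of one.

Take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^p$ points. Apply Lemma A1 to each term, conditionally on $W_{j+1}$. The fixed functions are $(v^\top\phi)^2$ times the first indicator, for $v$ in the net, and the envelope is $h=1$. Moving a unit vector to the net changes $(v^\top\phi)^2$ by at most $2\epsilon$. We obtain a random variable $\xi_j\ge0$ such that
$$
M(D_j)\preceq2M_j(D_j)+\xi_j\mathbf I,\qquad M_j(W_j)\preceq2M(W_j)+\xi_j\mathbf I,\tag{9}
$$
and
$$
\mathbb E\xi_j\le6\epsilon+2\sum_{k\ge0}2^{-k-1}\frac{5\{p+(k+1)L_jd\}}{m_j}\log\frac6\epsilon\le C_p8^j\epsilon\log\frac6\epsilon .
$$

On $\mathcal E$, combining (7), (8) and (9) gives
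$$
M(w)\preceq M(W_1)+4\sum_j4^{-j}M(W_j)+\xi\mathbf I\preceq4M(\widehat w)+\xi\mathbf I,\qquad \xi=\epsilon+2\sum_j\xi_j .
$$
Since $8^J\le8\epsilon^{-1/3}$, we have $\mathbb E\xi\le C_p\epsilon^{2/3}\log(6/\epsilon)\le C_p\sqrt\epsilon$. Hence $\xi\le C_p\sqrt\epsilon/\beta$ with probability at least $1-\beta$. Finally, $\widehat w\ge\sqrt\epsilon$ implies $M(\widehat w)\succeq\kappa\sqrt\epsilon\,\mathbf I$. This proves (ii). $\blacksquare$

**Proof of Theorem 3.** Let $\beta'=\beta/4$. The expression minimized in $\mathcal R(P)$ equals $\{2P(gw^2)+\epsilon\}/\{n\Lambda(w)^2\}$. Choose $w\in\mathcal W$ at which it is at most $2\mathcal R(P)$. Then choose the integer $l\ge1$ for which
$$
\beta'\epsilon/4<4^{-l}\{2P(gw^2)+\epsilon\}\le\beta'\epsilon .
$$
Because $\emptyset\in\mathcal C$, the function $2^{-l}w$ belongs to $\mathcal W$. By Theorem 2(ii), with probability at least $1-2\beta'$,
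$$
\Lambda(\widehat w)^2\ge c\,4^{-l}\Lambda(w)^2\ge\frac{c\,\epsilon}{n\mathcal R(P)}.
$$

Theorem 2(i) and $\epsilon\ge1/n$ give $\mathbb E\widehat V\le C\epsilon$. So $\widehat V\le C\epsilon$ with probability at least $1-\beta'$, for a larger $C$.

As in (5),
$$
\mathbb E\big\|\mathbb P_U(\widehat w\phi\phi^\top)-M(\widehat w)\big\|_F^2\le\frac{\mathbb E\,P(\widehat w^2)}{n_2+N}\le\frac{2\,\mathbb E\,P(g\widehat w^2)}{n_2}\le\frac{C\epsilon}n .
$$
Since $\Lambda(\widehat w)\ge\kappa\sqrt\epsilon$, it follows that $\Pr\{\widehat\Lambda<\Lambda(\widehat w)/2\}\le C/n$. This is at most $\beta'$ when $n$ exceeds a constant $n_0$.

On the intersection of the three events, (2) gives
$$
\widehat\rho^{\,2}\le\frac{C\epsilon}{n\Lambda(\widehat w)^2}\le C\mathcal R(P).
$$
For $n\le n_0$, the claim follows from $\widehat\rho\le\operatorname{diam}(\Theta)$ and $\mathcal R(P)\ge n^{-2}$. $\blacksquare$

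**Proof of Theorem 4(i).** Let $k=k^\star$, and set
$$
w=\max_{0\le j\le k}2^{j-k}\mathbf 1_{\mathcal S_j},\qquad T=\sum_{j=0}^k2^{j-k}P(\mathcal S_j)\ge2^{-k}\mathcal I_k .
$$
The function $w$ lies between $\frac12\sum_j2^{j-k}\mathbf 1_{\mathcal S_j}$ and $\sum_j2^{j-k}\mathbf 1_{\mathcal S_j}$. Hence $P(w)\le T$ and $\Lambda(w)\ge\kappa T/2$. Also $w\eta\le2^{-k}$ almost surely, and $wr\le2^{-k}$. Therefore
$$
n\mathcal R(P)\le\frac4{\kappa^2}\Big(\frac{2^{1-k}}T+\frac\epsilon{T^2}\Big)\le\frac4{\kappa^2}\Big(\frac2{\mathcal I_k}+\frac{4^k\epsilon}{\mathcal I_k^2}\Big)\le\frac{12}{\kappa^2\mathcal I_k}.
$$
Now apply Theorems 1 and 3. $\blacksquare$

**Proof of Theorem 4(ii).** Let $k=k^\star$. For a small universal constant $c_0\le1/8$, put
$$
\delta=\frac{c_0}{\sqrt{n\mathcal I_k}},\qquad \theta_0=\frac12,\qquad\theta_1=\frac12+\delta,\qquad t_j=\frac{2^{-j}}8 .
$$
Since $n\mathcal I_k\ge4^k$, we have $\delta\le t_k$. We construct a prior on distributions with mean $\theta$, for each $\theta\in\{\theta_0,\theta_1\}$.

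**Step 1: Covariates.** Let $q=\lfloor d/4\rfloor\ge d/8$. The law of $X$ puts mass $b=2\pi_{k+1}/q$ on each of $2q$ points, called cells. It puts mass $\pi_j-\pi_{j+1}$ on a point $z_j$ for $1\le j\le k$. The remaining mass, $1-\pi_1-3\pi_{k+1}\ge0$, goes to a point $z_0$.

If $\mathcal C$ has a ladder, take the cells in $B$ and the $z_j$ as in Definition 2. If instead $\pi_j\in\{0,\pi_1\}$ for all $j\ge1$, at most $2q+1\le d$ of these points have positive mass. In that case, place them in a shattered set.

**Step 2: Labels and predictions.** For $f,\theta\in\{\theta_0,\theta_1\}$ and $0\le s\le1/8$, let $Q(f,s,\theta)$ be the law of a binary pair $(Y,F)$ with
$$
\Pr(F=1)=f,\quad \Pr(Y=1,F=0)=s+(\theta-f)_+,\quad \Pr(Y=0,F=1)=s+(f-\theta)_+ .
$$
Under this law $Y$ has mean $\theta$, and the error probability is $2s+|\theta-f|$. Each of the two outcomes with $Y=F$ has probability at least $1/4$.

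Under hypothesis $\theta$, use $Q(\theta_0,t_j,\theta)$ at $z_j$. On the cells, proceed as follows.

- In Case A, give half of the cells $f_i=\theta_0$ and the other half $f_i=\theta_1$. Draw $s_1,\ldots,s_{2q}$ independently, equal to $t_k$ with probability $0.01$ and to $0$ otherwise. Use $Q(f_i,s_i,\theta)$ on cell $i$.
- Otherwise Case B holds. Take $Y=F\sim\mathrm{Bernoulli}(\theta)$ on every cell.

For $1\le j\le k$, the cells together with $z_j,\ldots,z_k$ have mass at least $\pi_j$ and error at most $3t_j\le2^{-j}$. They provide $\mathcal S_j$.

For $j>k$, let $\mathcal S_j$ consist of the cells with zero error. In Case B these are all the cells. In Case A they are the cells with $f_i=\theta$ and $s_i=0$. By Markov's inequality there are at least $q/2$ of them with probability at least $0.98$, and then their mass is at least $\pi_{k+1}$. Hence each prior gives probability at least $0.98$ to $\mathcal P(\pi)$.

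**Step 3: Distance at the points $z_j$ and in Case B.** We bound $H^2$ between the two mixture laws of the data. Given all covariates, observations at different support points are independent.

At $z_j$, the law of $F$ does not depend on $\theta$. Each labeled observation there contributes at most $\delta^2/t_j+4\delta^2\le12\cdot2^j\delta^2$. Since $z_j$ has mass at most $\pi_j$, the expected total is at most $12n\delta^2\mathcal I_k=12c_0^2$.

In Case B, each observation in a cell contributes at most $4\delta^2$, whether or not it is labeled. The expected total is at most $16(n+N)\pi_{k+1}\delta^2\le32c_0^2$.

**Step 4: Distance on the cells in Case A.** Unlabeled predictions in cell $i$ are $\mathrm{Bernoulli}(f_i)$ for all values of $\theta$ and $s_i$, so they contribute nothing.

Fix a cell with $\nu$ labeled observations. Write $f=f_i$ and $t=t_k$, and let $f'$ be the other member of $\{\theta_0,\theta_1\}$. Let $R=Q(f,t,f)$. Equip signed measures on $\{0,1\}^2$ with the inner product $\langle a,a'\rangle=\sum aa'/R$, and extend it to tensor products.

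For $s\in\{0,t\}$ and $u\in[0,1]$, set
$$
h=Q(f,s,f')-Q(f,s,f),\qquad Q_u=Q(f,s,f)+uh .
$$
Then $\|h\|^2\le12\cdot2^k\delta^2$. Each entry of $Q_u-R$ is at most $t$ in absolute value, so $\|Q_u-R\|^2\le2t+8t^2\le3t$. Both $h$ and $Q_u-R$ have total mass zero, so both are orthogonal to $R$. It follows that
$$
\|Q_u\|^2\le1+3t,\qquad\langle Q_u,h\rangle^2\le3t\|h\|^2 .
$$
Differentiating the tensor power gives
$$
\|\partial_uQ_u^{\otimes\nu}\|^2=\nu\|h\|^2\|Q_u\|^{2\nu-2}+\nu(\nu-1)\langle Q_u,h\rangle^2\|Q_u\|^{2\nu-4}\le\|h\|^2\,\Gamma(\nu),
$$
where $\Gamma(\nu)=\nu(1+3t)^{\nu-1}+3t\nu(\nu-1)(1+3t)^{\nu-2}$.

The difference between the two mixture laws for this cell is an average over $s$ of $\int_0^1\partial_uQ_u^{\otimes\nu}\,du$. The mixture with $\theta=f$ is at least $0.01R^{\otimes\nu}$. Hence their $\chi^2$ distance is at most $100\|h\|^2\Gamma(\nu)$.

Since $\nu\sim\mathrm{Binomial}(n,b)$, differentiating its generating function gives
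$$
\mathbb E\,\Gamma(\nu)\le nb(1+3tnb)e^{3tnb}.
$$
In Case A we have $2^{-k-1}\pi_{k+1}\le4^{-k-1}\mathcal I_{k+1}<d/n$, and so $tnb<d/(2q)\le4$. The $2q$ cells therefore contribute at most
$$
C\,q\,nb\,2^k\delta^2=C\,n\delta^2\,2^{k+1}\pi_{k+1}\le2Cc_0^2 .
$$

**Step 5: Conclusion.** Choose $c_0$ so that the total variation distance between the two mixtures is at most $0.1$. For any estimator, one of the hypotheses then has $\Pr(|\widetilde\theta-\theta|\ge\delta/2)\ge0.45$. Removing the prior mass outside $\mathcal P(\pi)$ leaves at least $0.43$. $\blacksquare$

**Proof of Theorem 5.** Let $k=k^\star$ be computed as in the definition of $n^\circ(P)$, so that $4^k\le n\mathcal I_k$. Since $\mathcal I_k\le2^{k+1}$, we get $\mathcal I_k^2\le4n\mathcal I_k$. This gives $n^\circ(P)\le4n^2$.

Take $\theta'$ at distance $\delta=c/\sqrt{n\mathcal I_k}\le c2^{-k}$ from $\theta^\star$, and let $\Delta=\mu_{\theta'}-\mu_{\theta^\star}$. For small $c$, we have $\delta\le\gamma$ and $|\Delta|\le\bar a\delta\le\gamma2^{-k-1}$. We construct a distribution with parameter $\theta'$ and the same law of $X$.

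*Points with $\eta(x)>2^{-k-1}$.* Let $p_{yf}=P(Y=y,F=f\mid X=x)$. The sum $\sum_f\min(p_{0f},p_{1f})$ equals one of $\eta$, $1-\eta$, $\mu_{\theta^\star}$ and $1-\mu_{\theta^\star}$. It is therefore at least $2\gamma\eta$. So for some $f$, both $p_{0f}$ and $p_{1f}$ are at least $\gamma\eta\ge|\Delta|$.

Move signed mass $\Delta(x)$ from $(0,f)$ to $(1,f)$. This preserves the law of $F$, and costs at most $2\Delta^2/(\gamma\eta)$ in $\chi^2$ per labeled observation. Splitting $\eta$ into dyadic ranges gives
$$
P\big(\eta^{-1}\mathbf 1\{\eta>2^{-k-1}\}\big)\le2\mathcal I_k .
$$
The contribution of these points to $H^2$ is thus at most $4\bar a^2c^2/\gamma$.

*Points with $\eta(x)\le2^{-k-1}$.* These have total mass $\pi_{k+1}$.

In Case A, keep $F$, and flip $Y$ in the required direction on an event of conditional probability $|\Delta(x)|$. Here
$$
\pi_{k+1}^2\le4^{-k-1}\mathcal I_{k+1}^2<3\mathcal I_k/n,
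$$
so the contribution is at most $2n\bar a\delta\pi_{k+1}\le2\sqrt3\,\bar ac$.

In Case B, draw $Y$ with mean $\mu_{\theta'}(x)$, and keep the law of $F$ given $(X,Y)$. Each observation costs at most $2\Delta^2/\gamma$, whether or not it is labeled. The contribution is at most
$$
2(n+N)\pi_{k+1}\bar a^2\delta^2/\gamma\le4\bar a^2c^2/\gamma .
$$

For small $c$, the two laws of the data are within total variation distance $\alpha$. Under $P$, the set $\widehat{\mathcal K}$ then contains both $\theta^\star$ and $\theta'$ with probability at least $1-3\alpha$. $\blacksquare$

## A.3 Proof of Corollaries

Let $k'$ be the largest $k$ with $4^{-k}\mathcal I_k\ge\epsilon$, and let $k''=\lfloor\log_2(1/r)\rfloor$. By (4), the sequence $4^{-k}\mathcal I_k$ is multiplied at each step by a factor in $[1/4,3/4]$. Hence $\mathcal I_{k^\star}=\mathcal I_{k'}\wedge\mathcal I_{k''}$, and the relation $\mathcal I_{k'}\asymp\epsilon4^{k'}$ determines $k'$ up to an additive constant.

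**Proof of Corollary 1.** Here $\mathcal I_k\asymp1\vee\min\{\pi_12^k,\pi_1/\eta_0\}$. Thus
$$
\mathcal I_{k''}\asymp1\vee\min\{\pi_1/r,\ \pi_1/\eta_0\}.
$$
Substituting $2^{k'}\asymp(\mathcal I_{k'}/\epsilon)^{1/2}$ gives
$$
\mathcal I_{k'}\asymp1\vee\min\big\{(\pi_1^2\mathcal I_{k'}/\epsilon)^{1/2},\ \pi_1/\eta_0\big\}.
$$
The solution is $\mathcal I_{k'}\asymp1\vee\min\{\pi_1^2/\epsilon,\pi_1/\eta_0\}$. Take the smaller of the two values and multiply by $n$. $\blacksquare$

**Proof of Corollary 2.** If $\tau<1$, then $\mathcal I_k\asymp2^{k(1-\tau)}$, so $2^{k'}\asymp\epsilon^{-1/(1+\tau)}$ and $2^{k^\star}\asymp K$. If $\tau=1$, then $\mathcal I_k\asymp1+k$ and $1+k'\asymp1+\log(1/\epsilon)$. If $\tau>1$, then $\mathcal I_k\asymp1$. $\blacksquare$

## A.4 Proof of Lemmas

**Lemma A1.** *Let $\mathbb P_m$ be the average over $m$ independent draws from $P$. Let $h_1,\ldots,h_Q$ and $h$ be fixed functions with $0\le h_q\le h\le1$. Let $\mathcal D$ be either the class of unions of $K$ members of $\mathcal C$, or the class of their complements. Then*
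$$
\mathbb E\sup_{q\le Q,\ \mathcal S\in\mathcal D}(P-2\mathbb P_m)(h_q\mathbf 1_{\mathcal S})\le\frac5m\Big\{\log Q+Kd\log\Big(3+\frac{3mP(h)}d\Big)\Big\}.
$$
*The same bound holds with $\mathbb P_m-2P$ in place of $P-2\mathbb P_m$.*

**Proof.** Attach an independent uniform variable $U$ to each observation, and replace $h_q$ by $\mathbf 1\{U<h_q(Z)\}$. By Jensen's inequality, neither expected supremum decreases. Let $\psi$ range over the resulting binary functions.

Let $\mathbb P'_m$ be the average over an independent sample. Both expected suprema are at most $\mathbb E\sup_\psi(\mathbb P'_m-2\mathbb P_m)(\psi)$. Write
$$
\mathbb P'_m-2\mathbb P_m=\tfrac32(\mathbb P'_m-\mathbb P_m)-\tfrac12(\mathbb P'_m+\mathbb P_m).
$$
Swapping paired observations according to independent signs $\sigma_i$, and splitting the supremum in two, gives the upper bound
$$
\frac1m\,\mathbb E\sup_\psi\sum_{i=1}^m(3\sigma_i-1)\psi(Z_i,U_i).
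$$
We have $\mathbb E\exp\{\frac29(3\sigma_i-1)\}\le1$. Given the sample, the expected supremum is therefore at most $\frac92$ times the logarithm of the number of distinct vectors $(\psi(Z_i,U_i))_{i\le m}$.

These vectors vanish outside the $\nu$ indices with $U_i<h(Z_i)$. By Sauer's lemma, $\mathcal C$ has at most
$$
\sum_{i\le d}\binom\nu i\le\binom{\nu+d}d\le\Big(3+\frac{3\nu}d\Big)^d
$$
traces on those points. The number of vectors is thus at most $Q(3+3\nu/d)^{Kd}$. The claim follows from $\mathbb E\nu=mP(h)$ and the concavity of the logarithm. $\blacksquare$

**Lemma A2.** *Let $\mathcal F$ be a family of bounded nonnegative functions, let $L>p$, and let $\widehat M(w)$ be an empirical average of $w\phi\phi^\top$. Suppose $W=v_1\vee\cdots\vee v_L$ maximizes $\det\{\widehat M(W)+\epsilon\mathbf I\}$ over $v_1,\ldots,v_L\in\mathcal F$. Then every $u\in\mathcal F$ satisfies*
$$
\widehat M\big((u-W)_+\big)\preceq\frac p{L-p}\{\widehat M(W)+\epsilon\mathbf I\}.
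$$

**Proof.** Let $\Sigma=\widehat M(W)+\epsilon\mathbf I$, and let $W^{(i)}$ be the maximum with $v_i$ omitted. Define the positive semidefinite matrices
$$
E_i=\Sigma^{-1/2}\widehat M(W-W^{(i)})\Sigma^{-1/2},\qquad E=\Sigma^{-1/2}\widehat M\big((u-W)_+\big)\Sigma^{-1/2}.
$$
At each point, at most one of the differences $W-W^{(i)}$ is nonzero, so their sum is at most $W$. Hence $\sum_i\operatorname{tr}E_i\le p$, and some $i$ has $\operatorname{tr}E_i\le p/L<1$.

Replace this $v_i$ by $u$. The new maximum is at least $W^{(i)}+(u-W)_+$, so optimality of $W$ gives
$$
1\ge\det(\mathbf I-E_i+E)\ge\det(\mathbf I-E_i)\,\big[1+\operatorname{tr}\{(\mathbf I-E_i)^{-1}E\}\big]\ge\Big(1-\frac pL\Big)(1+\operatorname{tr}E).
$$
Therefore $\operatorname{tr}E\le p/(L-p)$, which implies the claim. $\blacksquare$
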